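# Counting Impasses: A Study of the Partial Order of Parse Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Parse completion learns a grammar by adding rules whenever an example fails to parse. How many such failures, or *impasses*, can a learner meet if it uses $k$ non-terminals and never deletes a rule? The number $R$ of available rules is an obvious bound. We prove the bound $R-k(k-1)$ for every format given by finitely many right hand side shapes, at least one with non-terminals and one without. It is attained whenever examples come with their unlabelled derivation trees or determine them. In particular, additions to an $n$-state nondeterministic automaton over $\sigma$ letters can enlarge its language exactly $(\sigma-1)n^2+2n$ times. For Chomsky Normal Form with plain strings, the bound is attained if $\sigma\ge k$, and is within $5(k-1)$ of the truth if $\sigma\ge2$. If redundant rules may be deleted, the maximum over a fixed alphabet of at least two letters becomes $2^{\Theta(k^2)}$ for right linear grammars and $2^{\Theta(k^3)}$ for Chomsky Normal Form.

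## 1 Introduction

A failure-driven learner changes what it knows only when its knowledge proves inadequate [13]. Parse completion applies this policy to grammars. When a string cannot be derived, the learner builds a derivation tree for it and adopts the rules that were missing. Nowlan [10] studied the partial order of grammars generated in this way, which is a suborder of the *more-specific-than* order of version spaces [9].

We ask for the height of this order. The height is the depth of the search tree of a least-commitment learner, and the greatest number of corrections that a most-commitment learner can receive without backtracking. Nowlan notes that $k$ non-terminals and $\sigma$ letters allow $k^3+k\sigma$ rules in Chomsky Normal Form (CNF). Each impasse uses up at least one rule. Can each rule have an impasse of its own?

The closest earlier work concerns automata that need not extend one another. Ishigami and Tani [5] placed the VC dimension of $n$-state nondeterministic automata between $(\sigma-1)n^2$ and $\sigma n^2$. Domaratzki, Kisman and Shallit [2] estimated the number of languages these automata accept, and our constructions extend their device of reserving one letter to address the states. Luo and Schulte [7] related chains of languages to mind changes. We know of no earlier bound on the height that improves on counting rules.

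Our upper bound borrows the change of basis for weighted automata on strings [12] and trees [1]. That this removes $k^2$ parameters is classical in linear systems and representation theory [4, 11]. A grammar has no weights and admits no such change of basis. We show that the parameter count nevertheless governs its impasses, in many cases exactly.

## 2 The Space of Results

This section describes the results informally. Definitions and proofs follow.

Suppose that each rule is given an indeterminate weight. Each example then has a polynomial, which is non-zero just when the example can be derived. The polynomial of an example that causes an impasse is algebraically independent of those of the earlier impasses. On the other hand, all these polynomials can be expressed through $R-k(k-1)$ quantities. This gives the upper bound (Section 4).

To reach the bound we must add rules in an order in which each is needed for some new example. One order works for all formats, provided each example fixes the form of its derivation tree. A CNF grammar can partition a string in many ways, so this case needs separate constructions (Section 5). Figure 1 lists the outcome.

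| Format | Rules | Greatest number of impasses |
|---|---|---|
| Right linear | $\sigma k(k+1)$ | $(\sigma-1)k(k+1)+2k$ |
| CNF, partitions supplied | $k^3+\sigma k$ | $D$ |
| CNF, strings, $\sigma\ge k$ | $k^3+\sigma k$ | $D$ |
| CNF, strings, $2\le\sigma<k$ | $k^3+\sigma k$ | between $D-5(k-1)$ and $D$ |

**Figure 1:** Heights of the partial order, where $D=k^3-k^2+(\sigma+1)k$.

The saving is most visible over one letter. There are then quadratically many right linear rules, but at most $2k$ impasses.

Section 6 considers two other operations on grammars. Merging non-terminals leaves the bound unchanged. Discarding redundant rules, which never alters the current language, allows exponentially many impasses.

## 3 Runs of Parse Completion

We begin with an example. Over one letter there are twelve right linear rules on the non-terminals $A_1,A_2,A_3$. Figure 2 shows six impasses, each repaired by adding rules. We shall see that no choice of examples and repairs produces seven.

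| Example | Rules added |
|---|---|
| $a^3$ | $A_3\to aA_2,\quad A_2\to aA_1,\quad A_1\to a$ |
| $a^6$ | $A_1\to aA_3$ |
| $a^5$ | $A_2\to aA_3$ |
| $a^4$ | $A_3\to aA_3$ |
| $a^2$ | $A_3\to aA_1$ |
| $a$ | $A_3\to a$ |

**Figure 2:** A longest run, with start symbol $A_3$.

Fix an alphabet $\Sigma$ of $\sigma$ letters and a set $N$ of $k$ non-terminals, including the start symbol $S$. A *shape* is a string of letters and holes $\square$. A *format* $F$ is a finite set of shapes, at least one with a hole and at least one without. Filling the holes of a shape $\chi$ with non-terminals gives a right hand side (RHS), written $\chi[B_1,\dots,B_d]$. A *rule* consists of a non-terminal and an RHS, and a *grammar* is a set of rules. We write $R$ for the number of rules, so there are $R/k$ right hand sides.

The right linear format has the shapes $c$ and $c\square$ for $c\in\Sigma$. The CNF format has the shapes $c$ and $\square\square$.

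A *skeleton* is a derivation tree with its non-terminal labels erased. Formally, it is a term $\chi(s_1,\dots,s_d)$, where $\chi$ is a shape with $d\ge0$ holes and the $s_i$ are skeletons. Skeletons correspond to the total partitions of [10]. A non-terminal *derives* a skeleton if the nodes can be labelled, with that non-terminal at the root, so that only rules of the grammar occur. A grammar derives the skeletons that $S$ derives.

A string $w$ is an *impasse* for $G$ if $w\notin L(G)$. A *completion* adds to $G$ the rules of some derivation tree in the format, with root $S$ and yield $w$. A *run* starts from the empty grammar and makes one completion at each impasse. The number $k$ therefore counts all the non-terminals that the run ever introduces.

Let $h(F,k)$ be the greatest number of impasses in a run, over all examples and all choices of completion. Let $\hat h(F,k)$ be the corresponding number when each example is a skeleton that the grammar must derive. We allow unrestricted labels. Further restrictions on completions, such as the extension formats of [10], cannot increase these numbers.

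**Lemma 1:** The number $h(F,k)$ is the greatest length $h$ of a chain $G_0\subseteq\dots\subseteq G_h$ of grammars whose languages increase strictly. The same holds for $\hat h(F,k)$ with sets of derived skeletons in place of languages. In particular $h(F,k)\le\hat h(F,k)$.

**Proof:** A run is such a chain. Conversely, given a chain, choose an example $w_i$ derived by $G_i$ but not by $G_{i-1}$, and a derivation tree for it in $G_i$. Present the examples in order, completing with these trees. Before $w_i$ arrives, the learner's grammar is contained in $G_{i-1}$, so $w_i$ is an impasse. The last assertion holds because a grammar that gains a string gains a skeleton. ∎

## 4 A Bound for Every Format

Both the upper and the lower bound use one small grammar. Write $N=\{A_1,\dots,A_k\}$ with $S=A_k$. Choose a shape $\varphi$ without holes and a shape $\psi$ with at least one. Define right hand sides $\rho_1,\dots,\rho_k$ and skeletons $t_1,\dots,t_k$ by

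$$\rho_1=\varphi,\quad \rho_{i+1}=\psi[A_i,A_1,\dots,A_1],\qquad t_1=\varphi,\quad t_{i+1}=\psi(t_i,t_1,\dots,t_1).$$

The rules $A_i\to\rho_i$ form the *ladder*. The first line of Figure 2 is an example.

**Theorem 1:** Let $G_0\subseteq\dots\subseteq G_h$ be grammars of one format on $k$ non-terminals, each $G_i$ deriving a skeleton $s_i$ that $G_{i-1}$ does not. Then $h\le R-k(k-1)$. This remains true if each grammar has a set of start symbols, containing that of its predecessor.

**Proof:** Take an indeterminate $x_r$ for each rule $r$ and an indeterminate $y_A$ for each non-terminal $A$. Let $K$ be the field of rational functions in these over $\mathbb Q$.

The *weight* of a labelled skeleton is the product of the $x_r$ over the rules at its nodes. For a skeleton $t$, let $v(t)\in K^N$ have as its $A$-coordinate the sum of the weights of all labellings with $A$ at the root. Put

$$f_t=\lambda(v(t)),\qquad\text{where } \lambda(v)=\sum_{A\in N} y_Av_A .$$

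For a polynomial $f$, let $f|G$ be the result of setting to zero each $x_r$ with $r\notin G$, and each $y_A$ for which $A$ is not a start symbol of $G$. The coefficients of $f_t$ are non-negative, so $G$ derives $t$ if and only if $f_t|G\ne0$.

We first show that the polynomials $p_i=f_{s_i}$ are algebraically independent over $\mathbb Q$. The argument is the usual one showing that a proper subvariety of an irreducible variety has smaller dimension. We prove by induction on $i$ that $p_1|G_i,\dots,p_i|G_i$ are independent.

*Base Case:* For $i=0$ the family is empty.

*Inductive Case:* Suppose that a non-zero $\Phi\in\mathbb Q[z_1,\dots,z_i]$ satisfies

$$\Phi(p_1|G_i,\dots,p_i|G_i)=0.$$

Since $p_i|G_i\neq0$, we may divide $\Phi$ by the largest power of $z_i$ that divides it. Then $\Phi(z_1,\dots,z_{i-1},0)$ is a non-zero polynomial. Now restrict the equation to $G_{i-1}$. As $G_{i-1}\subseteq G_i$ and $p_i|G_{i-1}=0$, we obtain

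$$\Phi(p_1|G_{i-1},\dots,p_{i-1}|G_{i-1},0)=0,$$

contrary to the inductive hypothesis.

A relation among $p_1,\dots,p_h$ would restrict to one among $p_1|G_h,\dots,p_h|G_h$. Hence $p_1,\dots,p_h$ are independent.

We next show that all the $f_t$ lie in a field generated over $\mathbb Q$ by $R-k(k-1)$ elements. A shape $\chi$ with $d$ holes defines a multilinear map $\mu_\chi:(K^N)^d\to K^N$ by

$$\mu_\chi(u_1,\dots,u_d)_A=\sum_{B_1,\dots,B_d}x_{A\to\chi[B_1,\dots,B_d]}\,(u_1)_{B_1}\cdots(u_d)_{B_d}.$$

The vector of a skeleton with root shape $\chi$ is obtained by applying $\mu_\chi$ to the vectors of its immediate subtrees.

Put $v_i=v(t_i)$. If we give the ladder rules weight one and all other rules weight zero, $v_i$ becomes the $i$th unit vector. So $\det(v_1,\dots,v_k)$ is a non-zero polynomial, and $v_1,\dots,v_k$ is a basis of $K^N$.

In this basis, $\mu_\chi$ is described by $k^{d+1}$ coefficients, which makes $R$ coefficients over all shapes. The map $\lambda$ is described by $k$ more. Evaluating $t$ from the leaves upward in this basis expresses $f_t$ as an integer polynomial in these $R+k$ elements of $K$. But

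$$\mu_\varphi=v_1,\qquad \mu_\psi(v_i,v_1,\dots,v_1)=v_{i+1}\quad(1\le i<k),$$

so $k^2$ of the coefficients are equal to $0$ or $1$. The other $R+k-k^2$ generate a field containing every $f_t$.

A field generated over $\mathbb Q$ by $n$ elements contains at most $n$ algebraically independent elements [6, Chapter VIII]. Hence $h\le R+k-k^2$. ∎

The proof suggests how to reach the bound. We keep the right hand sides of the ladder for identifying non-terminals, and spend one impasse on each rule with any other RHS.

**Theorem 2:** For every format, $\hat h(F,k)=R-k(k-1)$. If no two skeletons of the format have the same yield, then also $h(F,k)=R-k(k-1)$.

**Proof:** By Lemma 1 and Theorem 1, it suffices to build a chain of this length in which every step gains a skeleton. Induction on $i$ gives the following fact about any grammar containing the ladder.

(∗) If the ladder rules are the only rules with right hand sides $\rho_1,\dots,\rho_i$, then $A_i$ is the only non-terminal that derives $t_i$.

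The chain has three stages.

1. Add the ladder in one step. This gains $t_k$.

2. For each RHS $\rho=\chi[A_{i_1},\dots,A_{i_d}]$ other than $\rho_1,\dots,\rho_k$, add the rules $A_l\to\rho$ in the order $l=1,\dots,k$. This makes $R-k^2$ steps.

   To find the skeleton gained, start with $t=\chi(t_{i_1},\dots,t_{i_d})$ and apply the operation $s\mapsto\psi(s,t_1,\dots,t_1)$ a total of $k-l$ times. The result is derived once $A_l\to\rho$ is present. Before then, (∗) forces the root of $t$ to use a rule with RHS $\rho$, so its label is some $A_j$ with $j<l$. Each of the $k-l$ nodes above it must then use a ladder rule, raising the index by one. The root is labelled $A_{j+k-l}\neq S$.

3. Add $S\to\rho_i$ in the order $i=k-1,\dots,1$. By (∗), each step gains $t_i$.

The number of steps is $1+(R-k^2)+(k-1)$. If skeletons have distinct yields, every step also gains a string. ∎

A string has at most one right linear skeleton, so the first two lines of Figure 1 follow. In the right linear case the longest run also obeys the biases of [10]: its first example introduces only new non-terminals, and all later examples use only old ones.

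**Corollary 1:** Let transitions, initial states and final states be added to a nondeterministic automaton on $n$ fixed states and $\sigma$ letters, without empty moves. Its language changes at most $(\sigma-1)n^2+2n$ times, and this is attained for all $n,\sigma\ge1$.

**Proof:** Use the shapes $c\square$ for transitions and the empty shape for final states. Then $R=\sigma n^2+n$, and each string has exactly one skeleton. Apply Theorems 1 and 2. ∎

The case $\sigma=1$ is a statement about graphs. As arcs are inserted into a directed graph on $n$ vertices, the set of lengths of walks from one given vertex to another changes at most $2n$ times. It also limits how many examples obtained by pumping can surprise the learner.

**Corollary 2:** Fix strings $u,v,w$ with $w$ non-empty. In a right linear run on $k$ non-terminals, at most $2k$ of the impasses have the form $uv^iw$, whatever other examples are presented.

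**Proof:** Define a one-letter automaton on $N$. Make $A$ initial if $S\Rightarrow^*uA$, make it final if $A\Rightarrow^*w$, and give it a transition to $B$ if $A\Rightarrow^*vB$. This automaton accepts length $i$ just when the grammar derives $uv^iw$. It grows with the grammar, so Corollary 1 applies. ∎

## 5 Chomsky Normal Form without Partitions

For CNF, Theorem 1 gives $h\le D=k^3-k^2+(\sigma+1)k$. The chain of Theorem 2 does not settle the matter, since a new skeleton may have an old yield. We must find strings that cannot be derived under any partition.

When the alphabet is large enough, each non-terminal can be given a letter of its own.

**Theorem 3:** If $\sigma\ge k$, then $h(\mathrm{CNF},k)=D$.

**Proof:** This time let $S=A_1$. Choose distinct letters $a_1,\dots,a_k$, and put $u_i=a_2a_3\cdots a_i$, with $u_1$ empty. We build a chain in four stages.

*Stage 1.* Add $A_1\to a_1$. Then, for $i=1,\dots,k-1$, add $A_i\to A_{i+1}A_{i+1}$ and $A_{i+1}\to a_{i+1}$ together. Each of these $k$ steps gains a string with a new letter. Call these the *base rules*. They give $S\Rightarrow^*u_iA_i$, and place $A_j$ only at depth $j-1$.

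*Stage 2.* For each remaining letter $c$, add $A_i\to c$ in the order $i=k,\dots,1$. This gains $u_ic$, which has length $i$. Previously $c$ could come only from an $A_j$ with $j>i$, and so occurred only in longer strings. There are $k(\sigma-k)$ steps.

*Stage 3.* For $i=k,\dots,1$, add all the non-base rules $A_i\to A_pA_q$, one at a time. There are $k^3-(k-1)$ steps.

Fix such a rule. While the rules for $A_i$ are being added, consider any derivation tree whose yield is a rearrangement of $u_ia_pa_q$. It has exactly $i$ binary nodes. If it used only base rules, then summing $2^{-\text{depth}}$ over the non-terminals that produce letters would give

$$\sum_{j=2}^{i}2^{1-j}+2^{1-p}+2^{1-q}=1 .$$

This forces $p=q=i+1$, which is excluded. So the tree has a topmost non-base binary rule, with left side $A_j$ for some $j\ge i$. That node and its ancestors make $j$ binary nodes. Hence $j=i$, and there are no other binary nodes. The siblings along this path supply the letters of $u_i$, so the rule is $A_i\to A_pA_q$ or $A_i\to A_qA_p$.

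It follows that $A_i\to A_pA_p$ gains $u_ia_pa_p$. For $p<q$, add $A_i\to A_qA_p$ first, gaining $u_ia_qa_p$. Then add $A_i\to A_pA_q$. This derives

$$u_ia_pa_q\ \text{ if } q\ne i,\qquad u_{i-1}a_pa_ia_i\ \text{ if } q=i.$$

In either case the string does not contain $a_qa_p$, so it cannot be derived through $A_i\to A_qA_p$. It is therefore new.

*Stage 4.* Add $S\to a_j$ for $j=2,\dots,k$, gaining $a_j$.

The total is $k+k(\sigma-k)+k^3-(k-1)+(k-1)=D$. ∎

With only two letters, we identify a non-terminal by a number of $b$'s. The examples then have unintended parses, but we can order the rules so that every unintended parse needs a rule that has not yet been added.

**Theorem 4:** If $\sigma\ge2$, then $D-5(k-1)\le h(\mathrm{CNF},k)\le D$.

**Proof:** Theorem 3 covers $k\le2$, so let $m=k-1\ge2$. Name the non-terminals $B,A_0,\dots,A_{m-1}$, with $S=A_0$. First add $A_0\to a$, gaining $a$. Next add, in one step that gains $bab$, the rules

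$$B\to b,\qquad A_i\to BA_{i+1},\qquad A_{i+1}\to A_iB\qquad(0\le i<m-1).$$

The rules of these two steps are now the base rules. They give $S\Rightarrow^*b^lA_l$ and $A_i\Rightarrow^*ab^i$. With base rules alone,

$$A_i\Rightarrow^*b^pA_jb^q\quad\text{implies}\quad j=i+p-q. \tag{1}$$

*Stage 1.* For each letter $c\notin\{a,b\}$, add the rules $A_l\to c$ and then $B\to c$. By (1), $A_l\to c$ gains $b^lc$. The rule $B\to c$ gains $cab$, since no earlier string contains both $a$ and $c$. There are $k(\sigma-2)$ steps. These rules play no further part, because all later examples are over $\{a,b\}$.

*Stage 2.* Add the $m^2$ rules $B\to A_iA_j$ in non-increasing order of $i$. We claim that each gains $ab^iab^jab$, which it derives through $S\to BA_1$.

Each use of such a rule contributes two further $a$'s, so a derivation of this string has exactly one use, say of $B\to A_{i'}A_{j'}$. It is applied to one $B$ in a form $B^paB^p$ obtained by base rules. The string begins with $a$, so this is the first $B$. The string ends with $ab$, so $p=1$. Thus $A_{i'}A_{j'}$ derives $ab^iab^j$ by base rules. If $A_{j'}$ supplies $r$ of the middle $b$'s, then (1) gives $i'=i-r$ and $j'=j-r$. The order of addition forces $r=0$, so the new rule is needed.

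*Stage 3.* Add the $m^3$ rules $A_l\to A_iA_j$ in non-increasing order of $l+i+j$. We claim that each gains $b^lab^iab^j$.

This string has two $a$'s. A derivation of it therefore uses no rule of Stage 2, and has exactly one use of a rule $A_{l'}\to A_{i'}A_{j'}$. For some $p\le l$ and $q,r\ge0$, base rules give

$$S\Rightarrow^*b^pA_{l'}b^q,\qquad A_{i'}\Rightarrow^*b^{l-p}ab^{i-r},\qquad A_{j'}\Rightarrow^*b^rab^{j-q}.$$

By (1),

$$l'+i'+j'=l+i+j-2\big((l-p)+q+r\big).$$

The order of addition forces $p=l$ and $q=r=0$. Hence $(l',i',j')=(l,i,j)$.

*Stage 4.* Add the $m^2-m+1$ rules $A_l\to BA_i$ with $i\ne l+1$, in non-increasing order of $l$. We claim that each gains $b^{l+1}ab^i$.

This string has one $a$, so a derivation of it uses no rule of Stages 2 or 3. By (1) it must use a rule of Stage 4. The topmost one has left side $A_{l'}$ with $l'\ge l$, and is reached by a base derivation $S\Rightarrow^*b^pA_{l'}b^q$. It puts one more $b$ on the left, so $p\le l$. Since $l'=p-q$, we get $l'=p=l$ and $q=0$. All the $b$'s on the left have now been produced. Below this point the only binary rules that can be used are $A_{j+1}\to A_jB$. Hence the topmost rule was $A_l\to BA_i$.

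The total is $2+k(\sigma-2)+m^2+m^3+(m^2-m+1)=D-5m$. ∎

## 6 Merging and Discarding

The second means of generalization mentioned in [10] is to merge non-terminals. It does not lengthen the chains.

**Corollary 3:** If a learner introduces $k$ non-terminals in all, and may both add rules and merge non-terminals, then its language changes at most $h(F,k)$ times.

**Proof:** At each moment the learner's grammar $G$ is a grammar on the classes of a partition of $N$. Let $G'$ consist of all rules on $N$ whose images lie in $G$. Derivations in $G'$ project to $G$. Derivations in $G$ lift to $G'$ by choosing a representative of each class, with $S$ representing its own. So $L(G')=L(G)$. Neither adding nor merging removes a rule from $G'$, and Lemma 1 applies. ∎

A bias towards small grammars suggests a different operation. Say that a learner *discards* when it deletes a set of rules without changing its language. It may reuse any non-terminals that become free. Its languages still increase, but its grammars are no longer nested. The next theorem shows that it can then be led through the values of a binary counter stored in its rules.

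**Theorem 5:** Fix $\sigma\ge2$. Let $d=2$ for the right linear format and $d=3$ for CNF. The greatest number of impasses in a run with discarding on $k$ non-terminals is $2^{\Theta(k^d)}$. So is the height of the more-specific-than order on these grammars.

**Proof:** A run gives a strict chain of languages, and such a chain has at most $2^R$ members. It remains to construct a long run. Let $s\ge2$, $m=2^s$, $\ell=ds$ and $U=\{0,1\}^\ell$.

We first note that every $T\subseteq U$ has a grammar with $O(m)$ non-terminals. This is a standard table construction, given for automata in [3]. For $1\le|v|\le s$, let $Q_v$ derive only $v$.

- In the right linear case, take $P_u$ for $|u|\le s$, with start symbol $P_\varepsilon$. Use $P_u\to cP_{uc}$ for $|u|<s$, and $P_u\to cQ_v$ whenever $|u|=s$ and $ucv\in T$.
- In the CNF case, let the start symbol produce $Q_uP_u$ for each $|u|=s$. Use $P_u\to Q_vQ_w$ whenever $|v|=|w|=s$ and $uvw\in T$.

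Next we build a chain of languages. For $X\subseteq U$, let the *code* $e(X)$ list the members of $U$ in numerical order, each preceded by $1$ if it lies in $X$ and by $0$ otherwise. Write $X<T$ if the least string on which the two sets differ belongs to $T$. This orders the $2^{m^d}$ subsets totally. Put

$$E_T=(0U\cup1T)^*\,0T\,\{0,1\}^* .$$

Then $e(X)\in E_T$ just when there is a $u\in T\setminus X$ such that all smaller members of $X$ belong to $T$. This is equivalent to $X<T$.

Let $J$ be the set of non-empty binary strings that are not codes. As in [8], we recognize these by local errors. A string is a code if and only if it passes $\ell+1$ tests. One test checks that it consists of blocks, each a bit followed by an address in $U$, that the first address is $0^\ell$, and that $1^\ell$ is the last address and no other. For each $j\le\ell$, another test checks that bit $j$ of each later address agrees with bit $j$ of the preceding address plus one. Each test has a deterministic automaton with $O(\ell)$ states, since it stores a position in the block and a bounded number of bits. So $J$ has a grammar with $O(\ell^2)$ non-terminals in either format.

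The languages

$$L_T=J\cup E_T=J\cup\{e(X):X<T\}$$

increase strictly with $T$. By the usual constructions for union, concatenation and iteration, each has a grammar with $O(m)$ non-terminals.

We now arrange that one example can introduce a whole grammar. Let $g$ be the homomorphism with $g(0)=aa$ and $g(1)=ab$, and put

$$M_T=b\,\big(g(L_T)\,b\big)^+ .$$

Since $\{aa,ab,b\}$ is a prefix code, $b\,g(w_1)\,b\cdots g(w_n)\,b$ lies in $M_T$ just when every $w_i$ lies in $L_T$.

Take a grammar for $g(L_T)$ with $O(m)$ non-terminals, start symbol $V$, and every rule used in some derivation. Form a grammar $H_T$ for $M_T$ using fresh symbols $S,Y,Z$.

- In the right linear case, replace each $A\to c$ by $A\to cY$, and add $S\to bV$, $Y\to bV$ and $Y\to b$.
- In the CNF case, add $S\to YZ$, $Z\to VY$, $Z\to ZZ$ and $Y\to b$.

By joining sufficiently many derivations of the original grammar, we obtain one tree that uses every rule of $H_T$. If $T$ has an immediate predecessor $X$, include a derivation of $g(e(X))$ among them. The yield $w_T$ then lies outside $M_X$.

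Finally, write successive grammars $H_T$ alternately on two sets of non-terminals that share only $S$. A learner holding $H_X$ meets an impasse at $w_T$ and completes to $H_X\cup H_T$. Since $S$ occurs in no RHS, the language of this grammar is $M_X\cup M_T=M_T$. The learner may therefore discard $H_X$ and continue.

This gives $2^{m^d}$ impasses with at most $Cm$ non-terminals, for an absolute constant $C$. For large $k$, take the greatest $s$ with $C2^s\le k$. Then $m>k/(2C)$, and the theorem follows. ∎

## 7 Conclusion

The height of the partial order searched by parse completion is bounded by the number of available rules less $k(k-1)$. This is the exact height for right linear grammars and finite automata, for every format when skeletons are supplied, and for CNF over at least $k$ letters. For CNF strings with $2\le\sigma<k$ we have determined the height only to within $5(k-1)$. We have not determined it for CNF over one letter, where $A\to BC$ and $A\to CB$ are interchangeable.

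The bound depends on the learner keeping its rules, and not merely on its languages growing. A redundant rule contributes nothing to the current language, yet keeping such rules is what separates polynomially many impasses from exponentially many.
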